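# Sampling nonsmooth finite sums with nearly linearly many queries from a warm start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a density proportional to $\exp(-\sum_{i=1}^n f_i(x)-\|x\|^2/2)$, where each $f_i$ is convex and $G$-Lipschitz and a query returns the value and a subgradient of one $f_i$. The best known dimension-free bound is $\widetilde O(n^2G^2)$ queries, and the known variance-reduction guarantees require smooth components. We show that $\widetilde O(n+nG)$ queries suffice from a warm start, with polylogarithmic dependence on the dimension and the accuracy. For $n^{-1/2}\le G\le1$ this is optimal up to logarithmic factors. Without a warm start, $\widetilde O(n+n^{3/2}G)$ queries suffice. The sampler tracks each component with a randomly perturbed copy of its value, and moves these copies in a metric built from a few sampled subgradients.

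## 1 Introduction

Many distributions in machine learning have one term for each data point:

$$\pi(x)\propto e^{-U(x)},\qquad U(x)=\sum_{i=1}^n f_i(x)+\tfrac12\|x\|^2,\qquad x\in\mathbb R^d. \tag{1.1}$$

We assume only that the components $f_i$ are convex and $G$-Lipschitz. A regularizer $\lambda\|x\|^2/2$ reduces to this form by rescaling, with $G/\sqrt\lambda$ in place of $G$. The cost of a sampler is the number of queries it makes to individual components.

One example is the Gibbs posterior for the hinge or quantile loss. With unit-norm features and a standard Gaussian prior, it has $G=1$. Another is the regularized exponential mechanism of Gopi, Lee and Liu (2022). There $(\varepsilon,\delta)$-differential privacy corresponds to $G$ of order $\varepsilon/\sqrt{\log(1/\delta)}$.

Gopi, Lee and Liu sample (1.1) with $\widetilde O(n^2G^2)$ queries. For constant $G$, this amounts to about $n$ passes over the data. Variance reduction lowers the cost for smooth finite sums, because gradients at nearby points are close. Subgradients of Lipschitz functions have no such property. To our knowledge, no subquadratic dimension-free bound is known for constant $G$, even from a warm start. This leaves the following question open:

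> *Can a nonsmooth finite sum be sampled in polylogarithmically many passes over the data?*

We settle the warm-start case and improve the cold-start bound by a polynomial factor.

**Main Theorem (informal).** *A sample within total variation distance $\varepsilon$ of $\pi$ can be generated with*

- *$\widetilde O(n+nG)$ expected queries, given polylogarithmically many draws from an $O(1)$-warm start;*
- *$\widetilde O\big(n+n\min\{\sqrt n\,G,\ \sqrt d\,(1+G)\}\big)$ expected queries, with no warm start.*

*If $G\ge n^{-1/2}$, then $\Omega(n)$ queries are necessary, even from a warm start.*

Here $\widetilde O$ hides powers of $\log(nd(1+G)/\varepsilon)$. The formal statements are Theorems 3.4 and 3.6, Proposition 3.7 and Corollary 4.1. When $G<n^{-1/2}$, the earlier bound is already $\widetilde O(n)$.

We give each component an auxiliary variable $y_i$, equal to $f_i(x)$ plus nearly Gaussian noise. This leaves the law of $x$ unchanged and keeps the joint law log-concave. It also makes the $i$th term of the joint potential curved along its own gradient, whatever the regularity of $f_i$.

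We then run Hamiltonian dynamics in which each component acts through small random kicks. The kick rate depends on the velocity, which creates enough friction to cancel the noise of the kicks. This friction acts along the gradient of the same component, so the new curvature keeps it from slowing convergence.

The remaining choice is a metric for $y$. We show that the subgradients at polylogarithmically many random points control the covariance of $(f_1(x),\dots,f_n(x))$ in all directions at once.

### 1.1 Related work

Durmus, Majewski and Miasojedow (2019) analyze Langevin Monte Carlo with stochastic subgradients, at a cost polynomial in $1/\varepsilon$. Gopi, Lee and Liu (2022) reach high accuracy with function values alone, and prove lower bounds for that weaker oracle. Chen, Chewi, Daskalakis and Rakhlin (2026) give high-accuracy samplers for general stochastic oracles. These approaches pay for the variance of a one-component estimate, which can be $n^2G^2$. Sun (2027) treats nonsmooth composite targets using proximal maps.

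For smooth finite sums, Chatterji et al. (2018) analyze variance-reduced Langevin methods. Lee, Shen and Tian (2021) obtain $\widetilde O(n+\kappa\max\{d,\sqrt{nd}\})$ queries at condition number $\kappa$. Chen, Chewi, Lu and Zhang (2026) accelerate warm-start sampling for a single smooth potential.

Our construction draws on several earlier ideas. One auxiliary variable per factor goes back to Edwards and Sokal (1988). Exponential trajectory lengths come from Bou-Rabee and Sanz-Serna (2017), and friction that offsets gradient noise from Chen, Fox and Guestrin (2014). Related velocity-jump samplers appear in Bouchard-Côté, Vollmer and Doucet (2018), Bierkens, Fearnhead and Roberts (2019), and Monmarché, Rousset and Zitt (2023).

The closest analysis is that of Lu (2026), who proves entropy decay for underdamped Langevin dynamics by differentiating a squared Wasserstein distance twice. We follow that strategy, and prove the version needed for jump processes and nonsmooth potentials.

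### 1.2 Outline

Section 2 introduces the lifted target. Section 3 describes the sampler and proves the main bounds. Section 4 removes the warm start by annealing, and Section 5 lists what remains open. The appendices contain the cited background and the deferred proofs.

## 2 Preliminaries

We work in exact real arithmetic under the following assumptions.

**(A1)** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.

**(A2)** A query $(i,x)$ returns $f_i(x)$ and a subgradient $\nabla f_i(x)$.

All our query points have densities, so they are almost surely points of differentiability. We may therefore fix a Borel selection of subgradients.

**Notation.** A distribution $\mu$ is *$M$-warm* if $\mu\le M\pi$. We write $\mathrm{KL}$, $\chi^2$ and $W_2$ for the usual divergences and Wasserstein distance, and $\mathrm{Ent}$ for differential entropy. The Bregman divergence of a convex $F$ is

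$$D_F(w',w)=F(w')-F(w)-\langle\nabla F(w),w'-w\rangle .$$

**The lifted target.** Fix $\Lambda\ge5$, which will be logarithmic in the problem parameters, and set $S=16\Lambda$. Define $h$ by $h(0)=0$ and

$$h'(z)=1+\frac{\max\{-S,\min\{z,S\}\}}{2S}\in[\tfrac12,\tfrac32].$$

For $w=(x,y)\in\mathbb R^N$, where $N=d+n$, let $z_i(w)=f_i(x)-y_i$ and

$$\Psi(w)=\Psi_0(w)+\sum_{i=1}^n h(z_i(w)),\qquad \Psi_0(w)=\tfrac12\|x\|^2+\sum_{i=1}^n y_i .$$

Since $h$ is convex and increasing, $\Psi$ is convex.

The function $\phi(z)=h(z)-z$ is even and convex, and $\Psi=U(x)+\sum_i\phi(z_i)$. The *lift* $\bar\nu$ of a law $\nu$ on $\mathbb R^d$ is obtained by drawing $x\sim\nu$, drawing independent $z_i$ with density proportional to $e^{-\phi}$, and setting $y_i=f_i(x)-z_i$. Thus $\bar\pi\propto e^{-\Psi}$, and lifting preserves $\mathrm{KL}$ and $\chi^2$. Because $\phi(S/2+t)\ge\phi(S/2)+\phi(t)$ for $t\ge0$,

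$$\bar\pi(|z_i|>S/2)\le e^{-\phi(S/2)}=e^{-\Lambda}. \tag{2.1}$$

The next lemma states the curvature gained by lifting. Let $D_i$ be the Bregman divergence of $h\circ z_i$, and let $\omega(t)=t^2/(S+|t|)$.

**Lemma 2.1.** *If $|z_i(w)|\le S/2$, then for every $w'$,*

$$D_i(w',w)\ge\tfrac18\,\omega\big(\langle\nabla z_i(w),w'-w\rangle\big),$$

$$D_i(w',w)+D_i(w,w')\ge\tfrac18\,\omega\big(\langle\nabla z_i(w'),w-w'\rangle\big).$$

**Metrics on the lifted space.** An $n\times n$ matrix $\Sigma\succeq I$ defines the squared norm $\|x\|^2+y^\top\Sigma^{-1}y$. Let $W_\Sigma$ be the corresponding 2-Wasserstein distance. Using the same $z_i$ in two lifts gives

$$W_\Sigma^2(\bar\nu,\bar\nu')\le\Big(1+\frac{nG^2}{\lambda_{\min}(\Sigma)}\Big)W_2^2(\nu,\nu'). \tag{2.2}$$

## 3 Sampling for finite sums

We first construct a Markov kernel for an arbitrary $\Sigma$. An isotropic choice of $\Sigma$ then gives the cold-start bound, and a data-dependent choice gives the warm-start bound.

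### 3.1 A velocity-jump kernel

In this subsection and in Appendix B, gradients and inner products refer to the coordinates $(x,\Sigma^{-1/2}y)$. Set $b_i=\nabla(h\circ z_i)$, so that

$$\|b_i\|\le B:=\tfrac32\big(G^2+\max_j\Sigma_{jj}\big)^{1/2}.$$

Define a base rate and a softly clipped identity function:

$$\rho=1300B\Lambda,\qquad \sigma(a)=\int_0^a\big(1-e^{|s|/B-\Lambda}\big)_+\,ds .$$

Note that $B\ge1$ and $|\sigma|\le B\Lambda$. Given $\gamma\in(0,1]$, one step of the kernel $P$ from $x$ is as follows.

1. Lift $x$ to $w_0$. Draw $v_0\sim\mathcal N(0,I_N)$ and an exponential duration with mean $1/\gamma$.
2. For that duration, follow the explicit flow $\dot w=v$, $\dot v=-\nabla\Psi_0(w)$. For each $i$, at rate $\rho+\sigma(\langle b_i(w),v\rangle)$, apply the kick
$$v\leftarrow v-\frac{\xi}{\rho}\,b_i(w),\qquad \xi\sim\mathrm{Exp}(1).$$
3. Return the $x$-part of the final position.

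The kicks are simulated exactly by thinning $n$ Poisson clocks of rate $2\rho$, with one query per ring. A step therefore makes $O(nB\Lambda/\gamma)$ queries in expectation.

Suppose $x\sim\nu$ with $\mathrm{KL}(\nu|\pi)<\infty$, and let the process in step 2 run for all $t\ge0$. Let $q_t$ be the law of $w_t$, and let $w_t^*=T_t(w_t)$ be its image under the optimal transport map to $\bar\pi$. Define

$$K(t)=\mathrm{KL}\big(\mathrm{law}(w_t,v_t)\,\big|\,\bar\pi\otimes\mathcal N(0,I)\big),$$

$$K_w(t)=\mathrm{KL}(q_t|\bar\pi),\qquad Q(t)=\tfrac12W_\Sigma^2(q_t,\bar\pi).$$

We abbreviate $\sigma_i=\sigma(\langle b_i(w_t),v_t\rangle)$ and $\Delta_i=\langle b_i(w_t),w_t^*-w_t\rangle$. The average of $F(t)$ over the random duration is $\operatorname{Av}[F]=\int_0^\infty\gamma e^{-\gamma t}F(t)\,dt$.

The first lemma measures how the friction dissipates relative entropy. The second is an integrated bound on $Q''$.

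**Lemma 3.1.** *For any Borel functions $\lambda_i=\lambda_i(s,w_s)$ with values in $[-1,1]$,*

$$K(t)\le K(0)+\int_0^t\sum_i\mathbb E[\rho\lambda_i^2-\lambda_i\sigma_i]\,ds+nBe^{-\Lambda}t .$$

**Lemma 3.2.** *We have $\gamma^2(\operatorname{Av}[Q]-Q(0))\le\operatorname{Av}[g]$, where*

$$g(t)=2K(t)-3K_w(t)-\mathbb E D_\Psi(w_t^*,w_t)+\frac1\rho\sum_i\mathbb E[\sigma_i\Delta_i].$$

We combine them by choosing $\lambda_i$ to cancel the last term of $g$.

**Proposition 3.3.** *Let $\zeta=n^2B^2e^{-\Lambda}/\gamma^2$. Then $\mathrm{KL}(\nu P|\pi)\le \mathrm{KL}(\nu|\pi)+\zeta$, and*

$$\mathrm{KL}(\nu P|\pi)\le\tfrac8{11}\mathrm{KL}(\nu|\pi)+\tfrac2{11}\gamma^2W_\Sigma^2(\bar\nu,\bar\pi)+\zeta .$$

*Proof.* We have $K(0)=\mathrm{KL}(\nu|\pi)$. Convexity and data processing give $\mathrm{KL}(\nu P|\pi)\le\operatorname{Av}[K_w]\le\operatorname{Av}[K]$. The first claim is then Lemma 3.1 with $\lambda_i=0$.

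For the second, let $c_i$ be $\Delta_i$ clipped to $[-B\Lambda,B\Lambda]$, and take $\lambda_i=\gamma c_i/(2\rho)$. Average Lemma 3.1, using $\operatorname{Av}[\int_0^tF]=\operatorname{Av}[F]/\gamma$, and substitute it into Lemma 3.2. This gives

$$3\operatorname{Av}[K_w]+\gamma^2\operatorname{Av}[Q]\le2K(0)+\gamma^2Q(0)+2\zeta+\operatorname{Av}\Big[\sum_i\mathbb EF_i-\mathbb ED_\Psi(w^*,w)\Big], \tag{3.1}$$

where

$$F_i=\frac{\gamma c_i^2}{2\rho}+\frac{\sigma_i(\Delta_i-c_i)}{\rho}\le\frac{\min\{\Delta_i^2,B\Lambda|\Delta_i|\}}{\rho}\le\frac{S+B\Lambda}{\rho}\,\omega(\Delta_i).$$

Since $h'\le3/2$ and $S+B\Lambda\le17B\Lambda$, it follows that

$$F_i\le\tfrac1{32}\,\omega\big(\langle\nabla z_i(w),w^*-w\rangle\big).$$

If $|z_i(w^*)|\le S/2$, Lemma 2.1 bounds this by $\frac14(D_i(w,w^*)+D_i(w^*,w))$. Otherwise we use $F_i\le B\|w^*-w\|$, on an event of probability at most $e^{-\Lambda}$ by (2.1). Fact A.2 gives $\mathbb ED_\Psi(w,w^*)\le K_w$. By Cauchy–Schwarz,

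$$\sum_i\mathbb EF_i\le\tfrac14K_w+\tfrac14\mathbb ED_\Psi(w^*,w)+nBe^{-\Lambda/2}\sqrt{2Q}.$$

The last term is at most $\gamma^2Q+\zeta/2$. Hence (3.1) gives

$$\tfrac{11}4\operatorname{Av}[K_w]\le2K(0)+\gamma^2Q(0)+\tfrac52\zeta,$$

which proves the claim. ∎

### 3.2 First attempt: an isotropic metric

**Theorem 3.4.** *Let $\varepsilon\in(0,1)$ and $\Lambda=C_0\log(2n(1+G)/\varepsilon)$, for a sufficiently large absolute constant $C_0$. Take $\Sigma=(1+nG^2)I$ and $\gamma^2=1/10$. Starting from $\mathcal N(0,I_d)$, after $O(\Lambda)$ steps the law $\nu$ of the chain satisfies $\mathrm{KL}(\nu|\pi)\le\varepsilon^2$. The expected number of queries is*

$$O\big((n+n^{3/2}G)\Lambda^2\big).$$

*Proof.* By (2.2) and Fact A.2, $W_\Sigma^2(\bar\nu,\bar\pi)\le4\,\mathrm{KL}(\nu|\pi)$ for every $\nu$. Proposition 3.3 becomes

$$\mathrm{KL}(\nu P|\pi)\le\tfrac45\mathrm{KL}(\nu|\pi)+\zeta .$$

The function $F=\sum_if_i$ is $nG$-Lipschitz. By Gaussian concentration, the initial divergence is $\mathbb EF+\log\mathbb Ee^{-F}\le n^2G^2/2$. After $k$ steps it is at most $(4/5)^kn^2G^2/2+5\zeta$. Since $B=O(1+\sqrt nG)$, both claims follow. ∎

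The dimension does not appear in this bound. The extra factor $\sqrt n$ arises because the metric allows $y$ to have variance $nG^2$ in every direction. Yet $\sum_i\mathrm{Var}_\pi(f_i)\le nG^2$, so few directions can need that much. We next show how to find them.

### 3.3 A metric from sampled subgradients

Let $J(x)$ be the $n\times d$ matrix with rows $\nabla f_i(x)^\top$. Draw independent points $x_1,\dots,x_m$ from an $M$-warm distribution $\mu$, and set

$$\Sigma=I+\frac1m\sum_{j=1}^mJ(x_j)J(x_j)^\top . \tag{3.2}$$

This costs $mn$ queries. Since $\Sigma_{ii}\le1+G^2$, we now have $B=O(1+G)$.

The next lemma is a sampled analogue of the inequality of Brascamp and Lieb (1976), which bounds a covariance by an average of inverse Hessians.

**Lemma 3.5.** *Suppose $\Lambda\ge\log(10MN)$. There is an absolute constant $C_1\ge1$ such that the following holds for $\Gamma=C_1M^6\Lambda^2$ and $m=\lceil\Gamma\rceil$. With probability at least $1-Ne^{-\Lambda}$, the Poincaré constant of $\bar\pi$ in the metric (3.2) is at most $\Gamma$.*

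Our main result follows.

**Theorem 3.6.** *Let $\mu$ be $M$-warm, let $\varepsilon\in(0,1)$, and let $\Lambda=C_0\log(2ndM(1+G)/\varepsilon)$ for a sufficiently large absolute constant $C_0$. Build $\Sigma$ as in Lemma 3.5 and take $\gamma^2=1/(160M\Gamma)$. Starting from a fresh draw from $\mu$, the output after $k=\lceil5\Lambda\rceil$ steps is within $\varepsilon$ of $\pi$ in total variation. The expected number of queries is*

$$O\big(M^6\,n(1+G)\,\Lambda^3\big).$$

*Proof.* Condition on a matrix $\Sigma$ for which the conclusion of Lemma 3.5 holds. For $j\le k$, let $\mu_j=\mu P^j$, $\pi_j=\pi P^j$ and $a_j=\mathrm{KL}(\mu_j|\pi)$. Then $\mu_j\le M\pi_j$. The first part of Proposition 3.3 gives $\mathrm{KL}(\pi_j|\pi)\le\tau:=k\zeta$.

Let $\mu_j'$ be the image of $\mu_j$ under the optimal transport map from $\pi_j$ to $\pi$. Then $\mu_j'\le M\pi$, and Fact A.2 gives

$$W_2^2(\mu_j,\mu_j')\le M\,W_2^2(\pi_j,\pi)\le2M\tau .$$

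Write $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which is at most $\mathrm{KL}(p|q)$. Using $\mu_j'\le M\pi$, then data processing, then the triangle inequality,

$$\chi^2(\mu_j'|\pi)\le4M\,\mathrm{Hel}^2(\mu_j',\pi)\le4M\,\mathrm{Hel}^2(\mu_j,\pi_j)\le8M(a_j+\tau).$$

Apply Fact A.3(ii) to the lift of $\mu_j'$, and (2.2) to the pair $\mu_j,\mu_j'$. The triangle inequality gives

$$W_\Sigma^2(\bar\mu_j,\bar\pi)\le64M\Gamma(a_j+\tau)+4M(1+nG^2)\tau .$$

The second part of Proposition 3.3 now yields

$$a_{j+1}\le\tfrac45a_j+(1+nG^2)\tau+\zeta .$$

Since $a_0\le\log M$, we obtain $a_k\le e^{-\Lambda}\,\mathrm{poly}(n,1+G,M,\Lambda)$. This is at most $\varepsilon^2/2$ for large $C_0$. By Pinsker's inequality, the conditional error is at most $\varepsilon/2$. The failure probability of Lemma 3.5 is also at most $\varepsilon/2$.

The expected cost is $mn+O(knB\Lambda/\gamma)$, with $m=O(M^6\Lambda^2)$ and $1/\gamma=O(M^{7/2}\Lambda)$. ∎

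**Proposition 3.7.** *There are absolute constants $M_0,c>0$ with the following property. Let $d=1$ and $G\ge n^{-1/2}$. Suppose an algorithm makes at most $q$ expected queries on every input, and has total variation error at most $1/100$ whenever its start is $M_0$-warm. Then $q\ge cn$.*

**Remark 3.8.** For $n^{-1/2}\le G\le1$, any constant $M\ge M_0$ and $\varepsilon\le1/100$, the warm-start query complexity is therefore $\widetilde\Theta(n)$.

**Remark 3.9.** The matrix $\Sigma$ need not be formed. Represent the velocity of $y$ as $u_0+m^{-1/2}\sum_jJ(x_j)u_j$, where $u_0\in\mathbb R^n$ and $u_j\in\mathbb R^d$ are initially standard Gaussian. A kick from component $i$ changes only coordinate $i$ of $u_0$ and the vectors $u_1,\dots,u_m$. Between kicks, all of these vectors change linearly in time. With lazy updates, each query costs $O(md)$ arithmetic operations.

## 4 Sampling by annealing

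When $d$ is much smaller than $n$, Theorem 3.6 can be combined with the cooling schedule of Lovász and Vempala (2006).

**Corollary 4.1.** *Without a warm start, $\widetilde O(n(1+G)\sqrt d)$ expected queries suffice for total variation error $\varepsilon$.*

*Proof.* Let $\pi_\beta=e^{-\beta U}/Z(\beta)$ for $0<\beta\le1$. After rescaling, $\pi_\beta$ has the form (1.1) with Lipschitz constant $\sqrt\beta\,G$. At $\beta_0=1/(1+nG^2)$, Theorem 3.4 costs $\widetilde O(n)$ queries per sample. Take $\Lambda$ and $m$ from Theorem 3.6, with $M=6$ and an accuracy $\varepsilon'$ chosen below.

The function $\beta^dZ(\beta)=\int e^{-\beta U(x/\beta)}dx$ is log-concave by Prékopa's theorem. So for $\beta=(1-\delta)\beta'$ with $0\le\delta\le1/(2\Lambda\sqrt d)$,

$$\int\Big(\frac{\pi_\beta}{\pi_{\beta'}}\Big)^\Lambda d\pi_{\beta'}=\frac{Z((1-\Lambda\delta)\beta')\,Z(\beta')^{\Lambda-1}}{Z(\beta)^\Lambda}\le\frac{(1-\delta)^{\Lambda d}}{(1-\Lambda\delta)^d}\le e^{1/4}.$$

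By Markov's inequality, $\pi_\beta(\pi_\beta>e\,\pi_{\beta'})\le e^{2-\Lambda}$. Hence $\pi_\beta$ is within $e^{2-\Lambda}$ of a law that is $6$-warm for $\pi_{\beta'}$. We reach $\beta=1$ in $O(\sqrt d\,\Lambda^2)$ such stages.

Maintain two independent batches of $m$ samples. At each stage, build $\Sigma$ from the first batch and advance every point of the second. The error bound in the proof of Theorem 3.6 holds conditionally on each good $\Sigma$. So, up to total variation error $O(m\varepsilon')$, the new batch is i.i.d. from $\pi_{\beta'}$ and independent of the first. Now exchange the roles of the two batches.

The total error is $O(\sqrt d\,\Lambda^2m\varepsilon')$. It is at most $\varepsilon$ when $\varepsilon'$ is a sufficiently large fixed power of $\varepsilon/(2nd(1+G))$. ∎

## 5 Discussion

From a warm start, a sum of convex $O(1)$-Lipschitz functions with a quadratic regularizer can be sampled in polylogarithmically many passes. No smoothness is needed.

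We do not obtain a nearly linear bound from a cold start. Our metric needs warm samples to build, and we prove only a Poincaré inequality for it. We also do not know whether the dependence on $M$ can be made polylogarithmic, or whether the term $nG$ is optimal for $G\gg1$. Constrained domains and other regularizers are left to future work.

# Appendix

## A Additional background

**Fact A.1** (McCann, 1997; Villani, 2009). *Let $q,p$ be densities with finite second moments and finite entropies. Their optimal coupling is given by a map $T$ that is the gradient of a convex function. At $q$-almost every point, $T$ has a symmetric positive definite derivative $A$, and $q=p(T)\det A$. In particular,*

$$\mathbb E_q\log\det A=\mathrm{Ent}(p)-\mathrm{Ent}(q).$$

*For $w\sim q$, the entropy of $sw+(1-s)T(w)$ is concave in $s\in[0,1]$.*

Unique optimal couplings depend continuously on their marginals, so we may take $T_t(w)$ jointly measurable in $(t,w)$.

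**Fact A.2** (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017). *In the setting of Fact A.1, let $p\propto e^{-F}$, where $F$ is convex and its subgradients grow at most linearly. Let $(w,w^*)$ be the optimal coupling of $q$ and $p$ for any Euclidean norm. Then*

$$\mathbb ED_F(w,w^*)\le\mathrm{KL}(q|p).$$

*In particular, $W_2^2(\nu,\pi)\le2\,\mathrm{KL}(\nu|\pi)$.*

We include the argument, since our potentials are not smooth. The law of $w^*+s(w-w^*)$ has nonnegative divergence from $p$. By concavity of entropy,

$$0\le\mathbb E[F(w^*+s(w-w^*))-F(w^*)]+s\,(\mathrm{Ent}(p)-\mathrm{Ent}(q)).$$

Divide by $s$ and let $s\downarrow0$. This gives $\mathrm{Ent}(p)-\mathrm{Ent}(q)\ge-\mathbb E\langle\nabla F(w^*),w-w^*\rangle$. The claim follows from

$$\mathrm{KL}(q|p)=\mathbb E[F(w)-F(w^*)]+\mathrm{Ent}(p)-\mathrm{Ent}(q). \tag{A.1}$$

The Poincaré constant $C_P(p)$ is the least $C$ such that $\mathrm{Var}_p(F)\le C\,\mathbb E_p\|\nabla F\|^2$ for all smooth $F$.

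**Fact A.3.**

(i) (Klartag, 2023) *A log-concave $p$ on $\mathbb R^N$, $N\ge2$, satisfies $C_P(p)=O(\log N)\,\|\mathrm{Cov}(p)\|_{\mathrm{op}}$.*

(ii) (Peyre, 2018) *For probability measures $p,q$,*

$$W_2^2(q,p)\le4\|q-p\|_{\dot H^{-1}(p)}^2\le4C_P(p)\,\chi^2(q|p).$$

(iii) (Lovász and Vempala, 2007) *A log-concave density on $\mathbb R$ with variance one is bounded by one.*

**Fact A.4** (Tropp, 2012). *Let $R_1,\dots,R_m$ be independent $N\times N$ matrices with $0\preceq R_j\preceq I$ and $\mathbb ER_j\succeq\alpha I$. Then $\frac1m\sum_jR_j\succeq\frac\alpha2I$ with probability at least $1-Ne^{-\alpha m/8}$.*

## B Proofs for the jump process

The jump rates and the vectors $b_i$ are bounded. Between jumps, the flow is harmonic in $x$ and has constant acceleration in $y$. The second moments of $(w_t,v_t)$ are therefore finite and grow at most polynomially in $t$.

### Proof of Lemma 3.1

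We use a time-reversal argument of the kind behind the integral fluctuation theorem (Seifert, 2005).

**Step 1: entropy.** Write $a_i=\langle b_i,v\rangle$ and $\kappa_i=\|b_i\|^2/\rho$. A kick of type $i$ with mark $\xi$ changes $a_i$ to $a_i'=a_i-\kappa_i\xi$. Assign it the value

$$\theta=\lambda_i-\frac1\rho\int_0^\xi\sigma(a_i-\kappa_iu)\,du,$$

and define the path weight

$$\Theta_t=\exp\Big(\sum_{\text{kicks before }t}\theta+\int_0^t\sum_i(\rho+\sigma_i-\rho e^{\lambda_i})\,ds\Big).$$

We claim that for every Borel $F\ge0$,

$$\int\mathbb E\big[\Theta_tF(w_t,v_t)\,\big|\,w_0=w,\,v_0=v\big]\,dw\,dv=\int F. \tag{B.1}$$

Expand the expectation over histories, meaning the number, times, types and marks of the kicks. For a fixed history, the map from initial to final state is a composition of Hamiltonian flows and shears. It is a bijection preserving Lebesgue measure, so we may integrate over the final state instead.

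The density of a history, multiplied by $\Theta_t$, is

$$\exp\Big(-\int_0^t\sum_i\rho e^{\lambda_i}ds\Big)\prod_{\text{kicks}}\rho e^{\lambda_i}\,\ell(\xi)\,e^{-\int_0^\xi\ell(u)du},$$

where $\ell(u)=1+\sigma(a_i'+\kappa_iu)/\rho$. The function $\ell$ is at least $1/2$ and depends only on the type of the kick and the state after it. So $\ell(\xi)e^{-\int_0^\xi\ell}$ is a probability density in $\xi$.

The display is therefore the history density of a jump process run backward from the final state, with bounded rates $\rho e^{\lambda_i}$. Its total mass is one, which proves (B.1).

By (B.1), the state $(w_t,v_t)$ has a density $p_t$, and

$$\mathbb E\big[\Theta_t\,p_t(w_t,v_t)/p_0(w_0,v_0)\big]\le1 .$$

Jensen's inequality gives $\mathrm{Ent}(p_t)-\mathrm{Ent}(p_0)\ge\mathbb E\log\Theta_t$. In particular, $\mathrm{Ent}(p_t)$ is finite.

An exponential variable satisfies $\mathbb E\int_0^\xi F(u)\,du=\mathbb EF(\xi)$. Hence $\mathbb E\log\Theta_t$ is the time integral of

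$$\sum_i\mathbb E\Big[(\rho+\sigma_i)\lambda_i-\Big(1+\frac{\sigma_i}\rho\Big)\mathbb E_\xi\,\sigma(a_i-\kappa_i\xi)+\rho+\sigma_i-\rho e^{\lambda_i}\Big].$$

**Step 2: energy.** Since $w_t$ has a density, $\Psi$ is almost surely differentiable at $w_t$ for almost every $t$. Between kicks, the energy $\Psi(w)+\|v\|^2/2$ changes at rate $\sum_ia_i$. A kick changes it by $-\rho^{-1}\int_0^\xi(a_i-\kappa_iu)\,du$. The expected energy thus changes at rate

$$\sum_i\mathbb E\Big[a_i-\Big(1+\frac{\sigma_i}\rho\Big)\mathbb E_\xi(a_i-\kappa_i\xi)\Big].$$

Up to a constant, $K$ is expected energy minus entropy. With $r(a)=a-\sigma(a)$, we obtain

$$K(t)-K(0)\le\int_0^t\sum_i\mathbb E\big[\rho(e^{\lambda_i}-1-\lambda_i)-\lambda_i\sigma_i+\mathcal E_i\big]\,ds,$$

where $\mathcal E_i=r(a_i)-(1+\sigma_i/\rho)\,\mathbb E_\xi\,r(a_i-\kappa_i\xi)$. Since $e^\lambda-1-\lambda\le\lambda^2$ on $[-1,1]$, it remains to show $\mathcal E_i\le Be^{-\Lambda}$.

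**Step 3: the clipping error.** Drop the index $i$. Integration by parts in $\xi$ gives

$$\mathcal E=-\frac{\sigma(a)r(a)}\rho+\Big(1+\frac{\sigma(a)}\rho\Big)\kappa\,\mathbb E_\xi\,r'(a-\kappa\xi).$$

Here $r'(a)=\min\{1,e^{|a|/B-\Lambda}\}$, so $r'(a-\kappa\xi)\le e^{\kappa\xi/B}r'(a)$. As $\kappa/B\le1/2$, the expectation is at most $2r'(a)$. Since $\sigma$ and $r$ have the same sign,

$$\rho\,\mathcal E\le-|\sigma(a)|\,|r(a)|+4B^2r'(a).$$

If $|a|\ge5B$, then $|\sigma(a)|\ge4B$. Combined with $r'(a)\le|r(a)|/B+e^{-\Lambda}$, this gives $\rho\,\mathcal E\le4B^2e^{-\Lambda}$. If $|a|<5B$, then $\rho\,\mathcal E\le4B^2e^{5-\Lambda}$. In both cases $\mathcal E\le Be^{-\Lambda}$. ∎

### Proof of Lemma 3.2

Fix $t$ and write $(w,v,w^*,q,T)$ for $(w_t,v_t,w_t^*,q_t,T_t)$. Let $C(t)=\mathbb E\langle w-w^*,v\rangle$. Steps 1–3 prove that

$$Q(t+\delta)\le Q(t)+\delta C(t)+\tfrac12\delta^2g(t)+o(\delta^2)\qquad(\delta\downarrow0). \tag{B.2}$$

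**Step 1: keeping $w^*$ fixed.** Write $w_{t+\delta}=w+\delta v+R_\delta$, where $R_\delta=\int_t^{t+\delta}(v_s-v)\,ds$. Then $\mathbb E\|R_\delta\|^2=O(|\delta|^3)$ for either sign of $\delta$. The mean force is

$$\mathcal F=-\nabla\Psi(w)-\frac1\rho\sum_i\sigma_ib_i(w).$$

The $b_i$ are bounded and almost surely continuous at $w$. Dominated convergence therefore gives $\mathbb E[R_\delta\mid w,v]=\frac12\delta^2\mathcal F+o(\delta^2)$ in $L^2$ as $\delta\downarrow0$. Hence

$$\tfrac12\mathbb E\|w_{t+\delta}-w^*\|^2=Q(t)+\delta C(t)+\tfrac12\delta^2\big(\mathbb E\|v\|^2+\mathbb E\langle w-w^*,\mathcal F\rangle\big)+o(\delta^2). \tag{B.3}$$

We record two more consequences of this coupling. First, for $0<\delta\le1$,

$$Q(t+\delta)\le Q(t)+\delta C(t)+c(t)\delta^2, \tag{B.4}$$

where $c(t)$ grows at most polynomially. Second, $Q(t+\delta)\le Q(t)+\delta C(t)+o(|\delta|)$ for both signs of $\delta$. The function $Q$ is locally Lipschitz, so $Q'=C$ almost everywhere.

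**Step 2: comparing $v$ with a Gaussian.** Conditionally on $w$, apply the Knothe–Rosenblatt transform to $v$. This produces $Z\sim\mathcal N(0,I_N)$, independent of $w$, with

$$v_j=\psi_j(Z_j;\,w,Z_1,\dots,Z_{j-1})$$

and $\psi_j$ increasing in $Z_j$. The matrix $L=\mathbb E[vZ^\top\mid w]$ is lower triangular. Gaussian integration by parts and Jensen's inequality give

$$L_{jj}\ge\mathbb E[\psi_j'\mid w]\ge\exp\mathbb E[\log\psi_j'\mid w].$$

By the change-of-variables formula, $\mathbb E\log\det L\ge\mathrm{Ent}(v\mid w)-\mathrm{Ent}(Z)$.

Let $A$ be the derivative of $T$. A positive definite $N\times N$ matrix $X$ satisfies $\operatorname{tr}X\ge N+\log\det X$. With Fact A.1, this gives

$$\mathbb E\operatorname{tr}(L^\top AL)\ge\Xi:=N+\mathrm{Ent}(\bar\pi)-\mathrm{Ent}(q)+2\big(\mathrm{Ent}(v\mid w)-\mathrm{Ent}(Z)\big). \tag{B.5}$$

**Step 3: improving the coupling.** Take finitely many disjoint Borel sets $\mathcal A_j$ on which $T$ is Lipschitz and differentiable and $A,L$ are bounded. Choose a constant matrix $L_j$ for each.

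If $w\in\mathcal A_j$, propose $w'=w+\delta L_jZ$, and accept with probability

$$\mathbf 1\{w'\in\mathcal A_j\}\min\{1,q(w')/q(w)\}.$$

Let $w^\delta=w'$ on acceptance, and $w^\delta=w$ in all other cases. This is a Metropolis step for $q$, so $(w,w^\delta)$ is exchangeable and $T(w^\delta)\sim\bar\pi$.

Translations of $q\mathbf 1_{\mathcal A_j}$ are continuous in $L^1$, so the rejection probability tends to zero. Put $Y_\delta=T(w^\delta)-T(w)$. By dominated convergence,

$$Y_\delta/\delta\longrightarrow\sum_j\mathbf 1_{\mathcal A_j}(w)\,AL_jZ\quad\text{in }L^2 .$$

Coupling $w_{t+\delta}$ with $T(w^\delta)$, and using $\mathbb E\|T(w^\delta)\|^2=\mathbb E\|w^*\|^2$, gives

$$Q(t+\delta)\le\tfrac12\mathbb E\|w_{t+\delta}-w^*\|^2-\mathbb E\langle w+\delta v+R_\delta,\,Y_\delta\rangle. \tag{B.6}$$

Given $(w,v)$, the variables $R_\delta$ and $Y_\delta$ are independent, so $\mathbb E\langle R_\delta,Y_\delta\rangle=O(\delta^3)$. Exchangeability gives $\mathbb E\langle w,Y_\delta\rangle=-\fr12\mathbb E\langle w^\delta-w,Y_\delta\rangle$. Therefore

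$$\delta^{-2}\,\mathbb E\langle w+\delta v,Y_\delta\rangle\longrightarrow\sum_j\mathbb E\Big[\mathbf 1_{\mathcal A_j}\operatorname{tr}\big((L-\tfrac12L_j)^\top AL_j\big)\Big].$$

The points where $T$ is differentiable form a countable union of sets on which it is Lipschitz. We may thus let the sets exhaust $q$, and refine them so that $L_j$ approximates $L$ uniformly. By (B.5) and monotone convergence, the limit can be made larger than any number below $\Xi/2$.

Combining (B.3) and (B.6) gives (B.2), with $\mathbb E\|v\|^2+\mathbb E\langle w-w^*,\mathcal F\rangle-\Xi$ in place of $g(t)$. The two quantities are equal. Indeed, the chain rule gives

$$2(K-K_w)=\mathbb E\|v\|^2-N-2\big(\mathrm{Ent}(v\mid w)-\mathrm{Ent}(Z)\big),$$

and (A.1) gives

$$\mathbb E\langle\nabla\Psi(w),w-w^*\rangle+\mathrm{Ent}(\bar\pi)-\mathrm{Ent}(q)=K_w+\mathbb ED_\Psi(w^*,w).$$

**Step 4: integration.** The initial velocity is centered and independent of $w_0$, so $C(0)=0$. By (B.4), $Q(s)\le Q(0)+O(s^2)$. Using

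$$\operatorname{Av}[Q(\cdot+\delta)]=e^{\gamma\delta}\Big(\operatorname{Av}[Q]-\int_0^\delta\gamma e^{-\gamma s}Q(s)\,ds\Big)$$

and $\operatorname{Av}[Q']=\gamma(\operatorname{Av}[Q]-Q(0))$, we get

$$\operatorname{Av}\big[Q(\cdot+\delta)-Q-\delta Q'\big]\ge(e^{\gamma\delta}-1-\gamma\delta)\big(\operatorname{Av}[Q]-Q(0)\big)-O(\delta^3).$$

Divide by $\delta^2/2$ and let $\delta\downarrow0$. The bound (B.4) justifies the reverse Fatou lemma. By (B.2), the upper limit of the left side is at most $\operatorname{Av}[g]$. ∎

## C Omitted proofs from Sections 2 and 3

### Proof of Lemma 2.1

Put $z=z_i(w)$, $z'=z_i(w')$ and $t=|z'-z|$. Since $|z|\le S/2$,

$$D_h(z',z)\ge\int_0^t\frac{\min\{s,S/2\}}{2S}\,ds\ge\min\Big\{\frac{t^2}{4S},\frac t8\Big\}\ge\frac{\omega(t)}8 .$$

Let $e=D_{z_i}(w',w)$ and $e'=D_{z_i}(w,w')$, both nonnegative. As $h'\ge1/2$,

$$D_i(w',w)=D_h(z',z)+h'(z)\,e\ge\frac{\omega(t)}8+\frac e2,\qquad D_i(w,w')\ge\frac{e'}2 .$$

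The two inner products in the lemma have absolute values at most $t+e$ and $t+e'$, respectively. On $[0,\infty)$, the function $\omega$ is increasing and $1$-Lipschitz. Both claims follow. ∎

### Proof of Lemma 3.5

We use the original coordinates $(x,y)$. Let $\mathsf C=\mathrm{Cov}(\bar\pi)$. For $x\in\mathbb R^d$, define $N\times N$ matrices $H_x$ and $R_x$ by

$$u^\top H_xu=\|u_x\|^2+\|J(x)u_x-u_y\|^2,\qquad R_x=(H_x+\mathsf C^{-1})^{-1}.$$

Then $R_x\preceq\mathsf C$, which will allow us to apply Fact A.4. Also $R_x\preceq H_x^{-1}$, and

$$a^\top H_x^{-1}a=\|a_x+J(x)^\top a_y\|^2+\|a_y\|^2\le2\|a_x\|^2+2\,a_y^\top\big(I+J(x)J(x)^\top\big)a_y. \tag{C.1}$$

**One direction.** Fix $a$ with $a^\top\mathsf Ca=1$, and let $\eta=1/(10M)$. Let $q$ be $\bar\pi$ conditioned on $\langle a,w\rangle$ exceeding its $(1-\eta)$-quantile. Both $\mathrm{KL}(q|\bar\pi)$ and $\chi^2(q|\bar\pi)$ are at most $1/\eta$.

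Couple $w=(x,y)\sim\bar\pi$ and $w+u\sim q$ optimally for the cost $u^\top\mathsf C^{-1}u$. Facts A.2 and A.3(i)–(ii) give

$$\mathbb ED_\Psi(w+u,w)\le1/\eta,\qquad \mathbb E\,u^\top\mathsf C^{-1}u=O(\Lambda/\eta).$$

We have $ne^{-\Lambda}\le\eta$. By Markov's inequality and (2.1), with probability at least $1-5\eta$ all of the following hold:

1. $\langle a,w\rangle$ is below its $(1-2\eta)$-quantile;
2. $D_\Psi(w+u,w)\le\eta^{-2}$;
3. $u^\top\mathsf C^{-1}u=O(\Lambda\eta^{-2})$;
4. $|z_i(w)|\le S/2$ for all $i$.

By Fact A.3(iii), the two quantiles are at least $\eta$ apart. So condition 1 gives $\langle a,u\rangle\ge\eta$.

Conditions 2 and 4, together with Lemma 2.1, give

$$\tfrac12\|u_x\|^2+\tfrac18\sum_i\omega\big((J(x)u_x-u_y)_i\big)\le\eta^{-2}.$$

Since $t^2\le2S\,\omega(t)+4\,\omega(t)^2$, it follows that $u^\top H_xu=O(\Lambda\eta^{-4})$. By Cauchy–Schwarz and condition 3,

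$$a^\top R_xa\ge\frac{\langle a,u\rangle^2}{u^\top(H_x+\mathsf C^{-1})u}\ge\frac{c\,\eta^6}{\Lambda}$$

for an absolute constant $c>0$.

The inequality $a^\top R_xa\ge c\eta^6/\Lambda$ depends only on $x$. It fails with $\pi$-probability at most $5\eta$, hence with $\mu$-probability at most $1/2$. Since $a$ was arbitrary,

$$\mathbb E_{x\sim\mu}R_x\succeq\alpha\,\mathsf C,\qquad \alpha=\frac{c\,\eta^6}{2\Lambda}.$$

**All directions.** Apply Fact A.4 to the matrices $\mathsf C^{-1/2}R_{x_j}\mathsf C^{-1/2}$. For large $C_1$ we have $m\ge8\Lambda/\alpha$. So with probability at least $1-Ne^{-\Lambda}$, using (C.1),

$$\frac\alpha2\,\mathsf C\preceq\frac1m\sum_jR_{x_j}\preceq2\begin{pmatrix}I_d&0\\0&\Sigma\end{pmatrix}.$$

In the coordinates $(x,\Sigma^{-1/2}y)$, the covariance of $\bar\pi$ therefore has norm at most $4/\alpha$. By Fact A.3(i), its Poincaré constant is $O(\Lambda/\alpha)=O(M^6\Lambda^2)$. ∎

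### Proof of Proposition 3.7

Let $s_1,\dots,s_n$ be independent uniform signs, and let $f_i(x)=-s_ix/\sqrt n$. Then $\pi=\mathcal N(\bar s,1)$ with $\bar s=\sum_is_i/\sqrt n$. Give the algorithm the uniform distribution on $[0,1]$ as its start. For an absolute constant $M_0$, this is $M_0$-warm whenever $|\bar s|\le10$.

Let $\varphi$ be the sign of the output. We have $\mathbb E\bar s^2=1$ and $\mathbb E\bar s^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|\bar s|\ge1/2)\ge3/16$. An exact sampler would therefore achieve

$$\mathbb E[\varphi\bar s]\ge\tfrac3{16}\cdot\tfrac12\cdot\mathbb P\big(|\mathcal N(0,1)|\le\tfrac12\big)>0.035 .$$

The permitted total variation error lowers this by at most $0.02$. The instances with $|\bar s|>10$ lower it by at most $2\,\mathbb E\bar s^4/10^3\le0.006$. Hence $\mathbb E[\varphi\bar s]\ge0.009$.

For the other direction we use the decision-tree argument of O'Donnell and Servedio (2007). Given the transcript, the unqueried signs have mean zero. The sum of the distinct queried signs is a stopped simple random walk, with second moment at most $q$. By Cauchy–Schwarz, $\mathbb E[\varphi\bar s]\le\sqrt{q/n}$. Therefore $q\ge(0.009)^2n$. ∎
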